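\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\e{\mathbf{e}} \def\p{\mathbf{p}} \def\q{\mathbf{q}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\w{\mathbf{w}}
\def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\E{\mathbf{E}}
\def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\bH{\mathbf{H}} \def\I{\mathbf{I}}
\def\J{\mathbf{J}} \def\K{\mathbf{K}} \def\bL{\mathbf{L}} \def\M{\mathbf{M}}
\def\bO{\mathbf{O}} \def\bP{\mathbf{P}} \def\R{\mathbf{R}} \def\bS{\mathbf{S}}
\def\U{\mathbf{U}} \def\V{\mathbf{V}} \def\W{\mathbf{W}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\bPi{\mathbf{\Pi}}
\def\EV{\mathbf{EV}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
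\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{Exact Locality of Rank-one Decompositions and Projection-free\\ Optimization over the Spectrahedron in the Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber's 2016 conditional gradient method for the spectrahedron rests on a locality lemma: if $\X$ is given as a sum of rank-one matrices, then a nearby $\Y$ has a decomposition with nearby terms. We ask how local such decompositions can be, and how much is lost by accepting the given decomposition of $\X$ instead of choosing it.

When both decompositions may be chosen, locality is exact. Any two positive semidefinite matrices have decompositions $\X=\sum_j\bu_j\bu_j^\top$ and $\Y=\sum_j\bv_j\bv_j^\top$, each with the least possible number of non-zero terms, such that
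\[
\sum\nolimits_j\|\bv_j\bv_j^\top-\bu_j\bu_j^\top\|_*=\|\Y-\X\|_* .
\]
From this identity we derive a method with rank-two updates whose error after $t$ iterations is $O\big(\frac{\beta}{t}e^{-c\alpha t/\beta}\big)$. Here $\beta$ and $\alpha$ are the smoothness and quadratic growth constants in the nuclear norm, and $c$ is universal. The best earlier exponent that we know of for such updates is smaller by a factor of at least $\rank(\X^*)/\lambda_{\min}(\X^*)$. An iteration uses logarithmically many eigenvector computations, whose total Lanczos cost is essentially that of one. When the decomposition of $\X$ is prescribed, we find the sharp form of the locality lemma, and deduce that the worst-case error of Garber's unmodified method is $\Theta(\min\{\beta/t,\ \beta^2/(\alpha t^2)\})$.
\end{abstract}

\section{Introduction}

Many convex relaxations of low-rank problems call for minimizing a smooth function over the spectrahedron, the set of positive semidefinite matrices of trace one. Projecting onto this set takes a full eigen-decomposition. The conditional gradient (CG) method \cite{FW,Jaggi} needs only one leading eigenvector per iteration, but its error decays like $1/t$ even for strongly convex objectives.

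Garber \cite{G16} obtained the first faster rate. His method stores the iterate as a convex combination of rank-one matrices, samples one of them, and moves part of its weight to a nearby rank-one matrix. The analysis is based on a locality lemma \cite[Lemma 4]{G16}, which decomposes the optimum $\X^*$ into terms close to the stored ones. It gives an error of order $t^{-4/3}$ with a constant depending on $r=\rank(\X^*)$, and of order $t^{-2}$ with a constant depending on the smallest non-zero eigenvalue $\lambda_{\min}$ of $\X^*$.

Linear rates have since been obtained in two ways. Block methods \cite{AHHL,DFXY} compute $r$ eigenvectors per iteration. Other methods keep the rank of each update bounded: \cite{G25} assumes strict complementarity, as does the rank-adaptive method of \cite{QWZ}, and the recent method of \cite{G26} removes this assumption. The iteration bound of \cite{G26} is the condition number multiplied by at least $r/\lambda_{\min}\ge r^2$, and it also grows with the size of the gradient.

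No such factors are needed on the unit simplex, where the $\ell_1$ condition number alone controls the rate (see the local linear oracle of \cite{GH}, and \cite{Nutini} for the analogous fact in coordinate descent). One explanation is that the difference of two probability vectors splits into two-coordinate transfers whose $\ell_1$ lengths add up exactly. This is an instance of Rockafellar's conformal decomposition \cite{Rock}. Garber's lemma can be read as a lossy matrix version of this fact. Unlike a point of the simplex, however, a matrix has a continuum of decompositions into extreme points, and the lemma uses whichever one the algorithm happens to hold. This suggests a question:
\begin{center}
\emph{Is the loss in the locality lemma caused by non-commutativity,\\ or by the choice of decomposition?}
\end{center}

In this work we show that it is caused by the choice. For suitable decompositions of any two positive semidefinite matrices, the nuclear-norm distances between corresponding terms add up exactly to the distance between the matrices (Theorem \ref{thm:exact}). We turn this into an algorithm whose linear rate depends only on the nuclear-norm condition number $\kappa$, as on the simplex (Theorem \ref{thm:main}). We also settle the case of a prescribed decomposition (Lemma \ref{lem:given}), which gives the worst-case rate of Garber's original method up to a constant (Theorem \ref{thm:old}). Table \ref{tab} compares the bounds.

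The closest relative of Theorem \ref{thm:exact} that we know is the classical formula for the squared Bures distance as the minimum of $\sum_j\|\bu_j-\bv_j\|^2$ over decompositions \cite{BJL}. Transport costs between rank-one decompositions are studied in \cite{BF}. We have not found the nuclear-norm identity in the literature. Our proofs borrow two devices from quantum information: the optimal measurement of Fuchs and Caves \cite{FC} for Theorem \ref{thm:exact}, and the contraction of Datta and Renner \cite{DR} for Lemma \ref{lem:given}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}\hline
Method & Iterations to error $\epsilon$ & Eigenvectors per iteration\\ \hline
CG \cite{Jaggi} & $\beta/\epsilon$ & $1$\\ \hline
\cite{G16}, original analysis & $\min\{\frac{\beta_F}{\epsilon},\frac{\beta_F\sqrt r}{\alpha_F^{1/4}\epsilon^{3/4}},\frac{\beta_F}{\lambda_{\min}\sqrt{\alpha_F\epsilon}}\}$ & $1$\\ \hline
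\cite{G16}, Theorem \ref{thm:old} (tight) & $\min\{\frac{\beta}{\epsilon},\frac{\beta}{\sqrt{\alpha\epsilon}}\}$ & $1$\\ \hline
Block method \cite{AHHL} & $\kappa_F\log(1/\epsilon)$ & $r$\\ \hline
\cite{G26} & $\frac{r}{\lambda_{\min}}\big(\kappa+\frac{\Gamma}{\alpha}\big)\log(1/\epsilon)$ & $3$\\ \hline
Algorithm \ref{alg} & $\kappa\log(1/\epsilon)$ & $\log(\beta/\epsilon)$\\ \hline
\end{tabular}
\caption{Guarantees up to constant factors. The quantities $\alpha$, $\beta$, $\kappa=\beta/\alpha$ refer to the nuclear norm, and those with subscript $F$ to the Frobenius norm. One can always take $\kappa\le 2r\kappa_F$ (Lemma \ref{lem:kappa}). $\Gamma$ bounds the spread of the eigenvalues of the gradient. See Lemma \ref{lem:cost} for the cost of an iteration of Algorithm \ref{alg}.}\label{tab}
\end{table}

\subsection{Paper organization}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:approach} recalls Garber's method, presents ours, and states the three theorems. Section \ref{sec:analysis} proves them. Section \ref{sec:examples} gives one example showing that the dependence on $\kappa$ is necessary, and one separating our bound from the earlier ones.

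\section{Preliminaries and Notation}\label{sec:prelim}

We write $\mS_d=\{\X\in\reals^{d\times d}:\X\succeq0,\ \Tr\X=1\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ stand for the Euclidean or spectral norm, the Frobenius norm and the nuclear norm, and $\A\bullet\B=\Tr(\A^\top\B)$. For symmetric $\A$, $\A_+$ is the positive part and $\A^\dagger$ is the pseudo-inverse. $\EV_\xi(\A)$ is any unit vector $\w$ with $\w^\top\A\w\ge\lambda_{\max}(\A)-\xi$.

We use two elementary facts. First, let $\X\succeq0$. Then $\bu\bu^\top\preceq\X$ if and only if $\bu\in\range(\X)$ and $\bu^\top\X^\dagger\bu\le1$. If equality holds, then $\X-\bu\bu^\top$ has smaller rank than $\X$. Second,
\begin{equation}\label{eq:ranktwo}
\|\bv\bv^\top-\bu\bu^\top\|_*=\|\bv+\bu\|\,\|\bv-\bu\| .
\end{equation}
Indeed, with $\q=\bv+\bu$ and $\p=\bv-\bu$ the matrix equals $(\p\q^\top+\q\p^\top)/2$, whose possibly non-zero eigenvalues are $(\p^\top\q\pm\|\p\|\|\q\|)/2$.

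\subsection{Problem setting}
We minimize a differentiable convex function $f$ over $\mS_d$. We assume that for some $0<\alpha\le\beta$, some $\X^*\in\mS_d$, and all $\X,\Y\in\mS_d$,
\begin{align}
f(\Y)&\le f(\X)+\nabla f(\X)\bullet(\Y-\X)+\tfrac{\beta}{2}\|\Y-\X\|_*^2,\label{eq:smooth}\\
f(\X)&\ge f(\X^*)+\tfrac{\alpha}{2}\|\X-\X^*\|_*^2.\label{eq:growth}
\end{align}
Put $\kappa=\beta/\alpha$ and $r=\rank(\X^*)$, and for iterates $\X_t$ put $h_t=f(\X_t)-f(\X^*)$. On traceless symmetric matrices, $\frac12\|\cdot\|_*$ is the gauge of $\mS_d-\mS_d$. Hence $\kappa$ is invariant under affine reparametrizations of the problem.

Both methods below start from $\X_1=\x_1\x_1^\top$, where $\x_1=\EV_{2\beta}(-\nabla f(\x_0\x_0^\top))$ and $\x_0$ is any unit vector. By \eqref{eq:smooth} and convexity at $\x_0\x_0^\top$, we have $h_1\le 2\beta+\frac\beta2\cdot2^2=4\beta$.

\subsection{The nuclear-norm condition number}
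The next lemma shows that our setting contains that of \cite{G16}, and that $\kappa$ already accounts for the rank of the optimum.

\begin{lemma}\label{lem:kappa}
(a) If \eqref{eq:smooth} and \eqref{eq:growth} hold in the Frobenius norm with constants $\beta_F\ge\alpha_F$, then they hold as stated with $\beta=\beta_F/2$ and $\alpha=\alpha_F/(4r)$.

(b) Under \eqref{eq:smooth} and \eqref{eq:growth}, $r\le2\kappa+1$.
\end{lemma}
\begin{proof}
(a) The positive and negative parts of a traceless symmetric $\E$ both have trace $\|\E\|_*/2$. If $\E$ has at most $n$ negative eigenvalues, it follows that
\begin{equation}\label{eq:norms}
2\|\E\|_F^2\le\|\E\|_*^2\le4n\|\E\|_F^2 .
\end{equation}
The matrix $\X-\X^*$ has at most $r$ negative eigenvalues.

(b) Let $\w_1,\dots,\w_r$ be orthonormal eigenvectors spanning $\range(\X^*)$, and let $n=\lfloor r/2\rfloor$. For $i\le n$ put $\D_i=\lambda_{\min}(\w_{2i-1}\w_{2i-1}^\top-\w_{2i}\w_{2i}^\top)$. Add these matrices to $\X^*$ one at a time with independent uniform signs. All partial sums are feasible. At each addition the linear term in \eqref{eq:smooth} has mean zero, so the expected value of $f$ grows by at most $2\beta\lambda_{\min}^2$. The final matrix is at distance $2n\lambda_{\min}$ from $\X^*$. Hence \eqref{eq:growth} gives $2\alpha n^2\le2\beta n$, that is, $n\le\kappa$.
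\end{proof}

\section{Our Approach}\label{sec:approach}

\subsection{The rank one-regularized method and its inherited decomposition}

Garber's method \cite[Algorithm 2]{G16} holds a decomposition $\X_t=\sum_ia_i\x_i\x_i^\top$ with unit vectors $\x_i$. With $\eta_t=18/(t+8)$, it draws $i$ with probability $a_i$ and sets
\begin{equation}\label{eq:old}
\bv_t=\EV_{\xi_t}\big(-\nabla f(\X_t)+2\beta\eta_t\x_i\x_i^\top\big),\qquad
\X_{t+1}=\X_t+\tilde\eta_t(\bv_t\bv_t^\top-\x_i\x_i^\top).
\end{equation}
Here $\tilde\eta_t=\eta_t/2$ if $a_i\ge\eta_t$, and $\tilde\eta_t=a_i$ otherwise. By \cite[Observation 1]{G16}, $\eta_t/2\le\tilde\eta_t\le\eta_t$ always holds. For $\beta=\beta_F/2$ this is exactly the published method.

\begin{theorem}\label{thm:old}
Let $b_t=\min\{\beta\eta_t,\ 2\beta^2\eta_t^2/\alpha\}$.

(a) If $\xi_t\le b_t$ for all $t$, then method \eqref{eq:old} satisfies $\Ex[h_t]\le15b_t$ for all $t\ge1$.

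(b) For all $\beta\ge4\alpha>0$ and $t\ge1$ there are a quadratic on $\mS_2$ satisfying \eqref{eq:smooth} and \eqref{eq:growth}, a vector $\x_0$, and an exact eigenvector oracle, for which $h_t\ge b_t/16$ with probability one.
\end{theorem}

In the setting of \cite{G16}, part (a) reads $\Ex[h_t]=O(\min\{\beta_F/t,\ r\beta_F^2/(\alpha_Ft^2)\})$. This replaces the factor $\lambda_{\min}^{-2}\ge r^2$ in the published $t^{-2}$ bound by $r$. Taking a weighted geometric mean of the two terms shows that it also implies the published $t^{-4/3}$ bound.

\subsection{A new approach: letting the gradient choose the decomposition}

The inherited decomposition can be far from every decomposition of a nearby matrix. For $T\in[0,1]$ take
\begin{equation}\label{eq:bad}
\x_\pm=(\sqrt{1-T},\pm\sqrt T,0)^\top,\qquad \X=\tfrac12(\x_+\x_+^\top+\x_-\x_-^\top),\qquad \Y=\diag(1-T,0,T).
\end{equation}
Then $\|\X-\Y\|_*=2T$, but both vectors $\x_\pm$ are at distance $\sqrt T$ from the range of $\Y$ when $T<1$. This loss disappears once $\X$ may be decomposed afresh.

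\begin{theorem}[Exact locality]\label{thm:exact}
Let $\X,\Y\succeq0$ have ranks $k$ and $l$, and let $n=\max\{k,l\}$. There are vectors $\bu_1,\dots,\bu_n$ and $\bv_1,\dots,\bv_n$, with $\bu_j=0$ for $j>k$ and $\bv_j=0$ for $j>l$, such that
\[
\X=\sum_{j=1}^n\bu_j\bu_j^\top,\qquad \Y=\sum_{j=1}^n\bv_j\bv_j^\top,\qquad
\sum_{j=1}^n\|\bv_j\bv_j^\top-\bu_j\bu_j^\top\|_*=\|\Y-\X\|_* .
\]
\end{theorem}

By the triangle inequality, no pair of decompositions gives a smaller sum.

The theorem cuts the path from an iterate $\X$ to $\X^*$ into exchanges $\bu\bu^\top\to\bv\bv^\top$ without making it longer. Thus some exchange descends at least as steeply as $\X^*-\X$ does. We do not know $\X^*$, so we search over all exchanges with $\bu\bu^\top\preceq\X$. Write $\bv=\bu+\p$. By \eqref{eq:ranktwo}, the length of an exchange is comparable to the minimum over $\sigma\in(0,1]$ of the quadratic form $\sigma\|\bu\|^2+\|\p\|^2/\sigma$. For each fixed $\sigma$, the search is therefore an eigenvector problem in the pair $(\bu,\p)$.

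Concretely, given $\X\in\mS_d$, a step-size $\eta>0$ and $\sigma\in(0,1]$, let $\bPi$ be the projection onto $\range(\X)$ and define
\begin{gather}
\G=\nabla f(\X)-(\nabla f(\X)\bullet\X)\I,\qquad \R_\sigma=\big(\sigma\X(\sigma\X+\eta\I)^{-1}\big)^{1/2},\nonumber\\
\bH_\sigma=-\begin{pmatrix}\mathbf 0&\R_\sigma\G\\ \G\R_\sigma&\sigma\G\end{pmatrix}.\label{eq:H}
\end{gather}
A vector $\w=(\y,\z)\in\reals^{2d}$ encodes the exchange
\begin{equation}\label{eq:decode}
\bu=\sqrt{\eta/\sigma}\,\R_\sigma\y,\qquad \p=\sqrt{\eta\sigma}\,\z,\qquad \D_\sigma(\w)=(\bu+\p)(\bu+\p)^\top-\bu\bu^\top .
\end{equation}

\begin{algorithm}[H]
\caption{Conditional Gradient with Adapted Exchanges}\label{alg}
\begin{algorithmic}[1]
\STATE input: smoothness constant $\beta$
\STATE let $\X_1$ be as in Section \ref{sec:prelim}, and set $\eta\gets1/4$
\FOR{$t=1,2,\dots$}
\STATE define $\G,\bPi,\bH_\sigma$ as above from $\X=\X_t$ and $\eta$
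\STATE $\w_\sigma\gets\EV_{2\beta\eta}(\bH_\sigma)$ for each $\sigma\in\{1,\frac12,\frac14,\dots,\eta\}$, and $\w_0\gets\EV_{2\beta\eta}(\bPi\G\bPi)$
\IF{$\w_\sigma^\top\bH_\sigma\w_\sigma\ge18\beta\eta$ for one of these $\sigma$}
\STATE $\D\gets\D_\sigma(\w_\sigma)$ \hfill(exchange step)
\ELSIF{$\w_0^\top\bPi\G\bPi\w_0\ge18\beta\eta$}
\STATE $\x\gets\bPi\w_0/\|\bPi\w_0\|$, \ $m\gets\min\{\eta,\,1/(\x^\top\X_t^\dagger\x)\}$, \ $\D\gets-m\x\x^\top$ \hfill(away step)
\ELSE
\STATE $\D\gets\mathbf 0$, \ $\eta\gets\eta/2$ \hfill(null step)
\ENDIF
\STATE $\X_{t+1}\gets(\X_t+\D)/(1+\Tr\D)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
There are universal constants $C,c>0$ such that, under \eqref{eq:smooth} and \eqref{eq:growth}, the iterates of Algorithm \ref{alg} are feasible, $\rank(\X_t)\le t$, and
\[
\forall t\ge1:\qquad f(\X_t)-f(\X^*)\le\frac{C\beta}{t}\exp\Big(-\frac{c\,t}{\kappa}\Big).
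\]
\end{theorem}

Some comments on the algorithm and the theorem follow.
\begin{itemize}
\item The algorithm needs $\beta$, but not $\alpha$, $r$ or $\lambda_{\min}$. No complementarity condition is assumed. We have not optimized the constants.
\item The bound follows the CG rate for about $\kappa$ iterations and then decays geometrically. No method with updates of bounded rank can leave the CG rate in $o(\kappa)$ iterations (Section \ref{sec:examples}).
\item Reaching error $\epsilon\le\beta/2$ takes $O(\kappa\log^2(\beta/\epsilon))$ eigenvector computations. This is at most a logarithmic factor above the bound for the block method, and it can be below that bound by a factor of $r$ up to a logarithm (Section \ref{sec:examples}). We do not know whether a constant number of eigenvectors per iteration suffices.
\item We store $\X_t$ as a $k\times k$ matrix in an orthonormal basis of the span of the vectors inserted so far, where $k\le\min\{t,d\}$. Updating and diagonalizing this representation costs $O(dk+k^3)$ per iteration. Multiplying a vector by $\bH_\sigma$ then takes $O(1)$ products with the gradient and $O(dk)$ further operations. Method \eqref{eq:old} has no such overhead.
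\item Away steps of this form appear in \cite{FGM,G25,G26}, and halving a progress threshold is the device of lazy CG methods \cite{BPZ}. The method of \cite{G26} also selects the removed component by an eigenvector problem, and then rotates it along the gradient. Here the removed and inserted components are optimized jointly.
\item Uniqueness of the minimizer is needed only for Lemma \ref{lem:kappa}(b). If \eqref{eq:growth} holds with the distance to a set of minimizers, all of rank at most $r$, the same proof gives the theorem with $\kappa+r$ in place of $\kappa$.
\end{itemize}

\section{Analysis}\label{sec:analysis}

\subsection{Two decompositions with optimal locality}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The claim is immediate if $\X$ or $\Y$ is zero. Otherwise write $\X=\U\U^\top$ and $\Y=\V\V^\top$, where $\U$ has $k$ columns and $\V$ has $l$ columns. We find orthogonal matrices $\bO_1,\bO_2$ such that the columns of $\U\bO_1$ and $\V\bO_2$, padded with zero vectors, have the required property. Put
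\[
\bS=(\U\ \ \V),\qquad \J=\diag(-\I_k,\I_l),\qquad \bP=\bS^\top\bS,
\]
so that $\Y-\X=\bS\J\bS^\top$. Assume first that $\bP\succ0$.

For $\M\succ0$, the equation
\begin{equation}\label{eq:riccati}
\M\bP\M=\J\bP\J
\end{equation}
is equivalent to $(\bP^{1/2}\M\bP^{1/2})^2=(\bP^{1/2}\J\bP^{1/2})^2$. It therefore has a unique positive definite solution, given by $\bP^{1/2}\M\bP^{1/2}=|\bP^{1/2}\J\bP^{1/2}|$. The matrices $\bP^{1/2}\J\bP^{1/2}$ and $\bS\J\bS^\top$ have the same non-zero eigenvalues, so $\Tr(\M\bP)=\|\Y-\X\|_*$.

If $\M\q=\mu\q$, then \eqref{eq:riccati} gives $\|\bS\J\q\|=\mu\|\bS\q\|$. Hence every orthonormal eigenbasis $(\q_i)$ of $\M$, with eigenvalues $\mu_i$, satisfies
\begin{equation}\label{eq:fc}
\sum_i\|\bS\q_i\|\,\|\bS\J\q_i\|=\sum_i\mu_i\,\q_i^\top\bP\q_i=\Tr(\M\bP)=\|\Y-\X\|_* .
\end{equation}
(This basis is the Fuchs--Caves measurement for the pair $\bP$, $\J\bP\J$.)

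We next show that the eigenbasis can be chosen so that it pairs the columns of $\U$ with those of $\V$. The positive definite matrix $\J\M^{-1}\J$ also solves \eqref{eq:riccati}, because
\[
(\J\M^{-1}\J)\bP(\J\M^{-1}\J)=\J\M^{-1}(\M\bP\M)\M^{-1}\J=\J\bP\J .
\]
By uniqueness, $\M=\J\M^{-1}\J$. Taking logarithms gives $\log\M=-\J(\log\M)\J$, which means that
\[
\log\M=\begin{pmatrix}\mathbf 0&\bL\\ \bL^\top&\mathbf 0\end{pmatrix}\qquad\text{for some }\bL\in\reals^{k\times l}.
\]
By the singular value decomposition there are orthogonal $\bO_1,\bO_2$ for which $\bO_1^\top\bL\bO_2$ is rectangular diagonal. The matrix $\bO=\diag(\bO_1,\bO_2)$ commutes with $\J$. Replacing $\U,\V$ by $\U\bO_1,\V\bO_2$ thus replaces $\M$ by $\bO^\top\M\bO$, and we may assume that $\bL$ is rectangular diagonal.

Now $\M$ has an orthonormal eigenbasis consisting of the vectors $(\e_j\pm\e_{k+j})/\sqrt2$ for $j\le\min\{k,l\}$ and the remaining coordinate vectors. The two vectors with index $j$ together contribute $\|\bv_j+\bu_j\|\|\bv_j-\bu_j\|$ to the left side of \eqref{eq:fc}. A remaining coordinate vector contributes the squared norm of its unpaired column. By \eqref{eq:ranktwo}, Eq.~\eqref{eq:fc} is the claimed identity.

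If $\bP$ is singular, append the rows $\delta\I_{k+l}$ to $\bS$ and apply the above to the enlarged $\U$ and $\V$. As $\delta\to0$, the resulting orthogonal matrices have a convergent subsequence, and the identity passes to the limit.
\end{proof}

We turn to a prescribed decomposition. Each component $\x_i\x_i^\top$ is now sent to a matrix $\Y_i\in\mS_d$, that is, to a mixture of rank-one matrices $\y\y^\top$. Over any such mixture, the mean of $\frac12\|\y\y^\top-\x_i\x_i^\top\|_F^2$ equals $1-\x_i^\top\Y_i\x_i$.

\begin{lemma}\label{lem:given}
Let $\X=\sum_ia_i\x_i\x_i^\top\in\mS_d$, with $a_i>0$ and unit vectors $\x_i$. Let $\Y\in\mS_d$ and $T=\frac12\|\X-\Y\|_*$. There are $\Y_i\in\mS_d$ such that
\[
\sum_ia_i\Y_i=\Y,\qquad \sum_ia_i(1-\x_i^\top\Y_i\x_i)\le1-(1-T)^2 .
\]
For $d\ge3$ the bound is best possible for every $T\in[0,1]$.
\end{lemma}
\begin{proof}
Let $\A=\Y+(\X-\Y)_+$, so that $\A\succeq\X$, $\A\succeq\Y$ and $\Tr\A=1+T$. As in \cite{DR}, put $\K=\Y^{1/2}(\A^\dagger)^{1/2}$. Then $\K^\top\K\preceq\I$ and $\K\X\K^\top\preceq\K\A\K^\top=\Y$. The symmetric part of $\I-\K$ is positive semidefinite, and $\A^{1/2}\succeq\Y^{1/2}$. Therefore
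\[
1-\Tr(\K\X)=\Tr((\I-\K)\X)\le\Tr((\I-\K)\A)=1+T-\Tr(\Y^{1/2}\A^{1/2})\le T .
\]
The matrix $\Y-\K\X\K^\top\succeq0$ has trace $\sum_ia_i(1-\|\K\x_i\|^2)$, so it equals this number times some $\W\in\mS_d$. Set $\Y_i=\K\x_i\x_i^\top\K^\top+(1-\|\K\x_i\|^2)\W$. These matrices lie in $\mS_d$ and average to $\Y$. By Jensen's inequality,
\[
\sum_ia_i\x_i^\top\Y_i\x_i\ge\sum_ia_i(\x_i^\top\K\x_i)^2\ge(\Tr(\K\X))^2\ge(1-T)^2 .
\]
For sharpness, consider \eqref{eq:bad}. If $\Y_\pm\in\mS_3$ average to $\Y$, their second rows vanish. Hence $\x_\pm^\top\Y_\pm\x_\pm=(1-T)(\Y_\pm)_{11}$, and these two numbers average to $(1-T)^2$.
\end{proof}

\subsection{Bounding the per-iteration improvement}

In this subsection we fix an iteration of Algorithm \ref{alg}, with iterate $\X$ and step-size $\eta$. For $\w=(\y,\z)$ and $\bu,\p$ as in \eqref{eq:decode}, we have
\begin{align}
-\G\bullet\D_\sigma(\w)&=-2\bu^\top\G\p-\p^\top\G\p=\eta\,\w^\top\bH_\sigma\w,\label{eq:gain}\\
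\sigma\|\bu\|^2+\frac{\|\p\|^2}{\sigma}+\eta\,\bu^\top\X^\dagger\bu&=\eta\big(\|\bPi\y\|^2+\|\z\|^2\big).\label{eq:size}
\end{align}
The second identity follows from $\R_\sigma(\sigma\I+\eta\X^\dagger)\R_\sigma=\sigma\bPi$, which one checks on each eigenvector of $\X$.

Call an away step with $m<\eta$ a \emph{drop step}. Call all other away steps, and all exchange steps, \emph{full steps}.

\begin{lemma}[progress]\label{lem:progress}
The next iterate $\X'$ is feasible and $f(\X')\le f(\X)$. A full step decreases $f$ by at least $\beta\eta^2$ and increases the rank by at most one. A drop step decreases the rank.
\end{lemma}
\begin{proof}
A null step leaves $\X$ unchanged. For an exchange step, put $m=\eta$. We claim that exchange and away steps both satisfy
\begin{equation}\label{eq:three}
\X+\D\succeq0,\qquad\|\D\|_*\le2m,\qquad-\G\bullet\D\ge18\beta\eta m .
\end{equation}
In an exchange step $\w_\sigma$ is a unit vector, so the right side of \eqref{eq:size} is at most $\eta$. Thus $\bu^\top\X^\dagger\bu\le1$, and since $\bu\in\range(\X)$ the first property holds. Also $2\|\bu\|\|\p\|\le\eta$ and $\|\p\|^2\le\eta$, so \eqref{eq:ranktwo} gives the second. The third is \eqref{eq:gain}. In an away step, $\x^\top\G\x\ge18\beta\eta$ because $\|\bPi\w_0\|\le1$, and \eqref{eq:three} follows from the choice of $m$.

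Let $\omega=1+\Tr\D$. Since $m\le\eta\le1/4$, we have $\omega\in[\frac12,\frac32]$, and so $\X'\in\mS_d$. Moreover $\X'-\X=(\D-(\Tr\D)\X)/\omega$. This matrix has nuclear norm at most $4m/\omega$, and its inner product with $\nabla f(\X)$ is $\G\bullet\D/\omega$. By \eqref{eq:smooth},
\[
f(\X)-f(\X')\ge\frac1\omega\Big(18\beta\eta m-\frac{8\beta m^2}{\omega}\Big)\ge\frac23(18-16)\beta\eta m\ge\beta\eta m .
\]
Finally, $\D$ subtracts a rank-one matrix whose range lies in $\range(\X)$ and adds at most one rank-one matrix. In a drop step it adds none, and $m\,\x^\top\X^\dagger\x=1$.
\end{proof}

The next lemma is where exact locality is used. It says that if no single exchange descends steeply, then no low-rank matrix near $\X$ is much better than $\X$.

\begin{lemma}[certificate]\label{lem:cert}
If the step is null, then for every $\Y\in\mS_d$,
\[
f(\X)-f(\Y)\le\min\big\{20\beta\eta,\ \ 50\beta\eta\|\X-\Y\|_*+20(\rank(\Y)+1)\beta\eta^2\big\}.
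\]
\end{lemma}
\begin{proof}
Put $\tau=20\beta\eta$. Since all tests failed, $\lambda_{\max}(\bPi\G\bPi)\le\tau$, and $\lambda_{\max}(\bH_\sigma)\le\tau$ for every $\sigma$ in the grid $\{1,\frac12,\dots,\eta\}$. By convexity and $\Tr\X=\Tr\Y$,
\[
f(\X)-f(\Y)\le-\G\bullet(\Y-\X)=-\G\bullet\Y .
\]
The matrix $-\G$ is a diagonal block of $\bH_1$, so $-\G\preceq\tau\I$. This proves the first bound.

Every pair $(\bu,\p)$ with $\bu\in\range(\X)$ arises in \eqref{eq:decode} from some $\w=(\y,\z)$ with $\y\in\range(\X)$. By \eqref{eq:gain} and \eqref{eq:size}, every such pair and every $\sigma$ in the grid satisfy
\begin{equation}\label{eq:nodescent}
-\G\bullet\big((\bu+\p)(\bu+\p)^\top-\bu\bu^\top\big)\le\tau\Big(\sigma\|\bu\|^2+\frac{\|\p\|^2}{\sigma}+\eta\,\bu^\top\X^\dagger\bu\Big).
\end{equation}
Take the decompositions of Theorem \ref{thm:exact}, with $l=\rank(\Y)$, and put $\D_j=\bv_j\bv_j^\top-\bu_j\bu_j^\top$. Since $\bu_j\bu_j^\top\preceq\X$, we have $\bu_j\in\range(\X)$ and $\bu_j^\top\X^\dagger\bu_j\le1$.

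For $j>l$ we have $\bv_j=0$, so $-\G\bullet\D_j=\bu_j^\top\bPi\G\bPi\bu_j\le\tau\|\D_j\|_*$.

For $j\le l$ we have $\bv_j\ne0$. Choose its sign so that $\bu_j^\top\bv_j\ge0$, and put $\p=\bv_j-\bu_j$ and $\q=\bv_j+\bu_j$. Then $\|\bu_j\|\le\|\q\|$, $\theta:=\|\p\|/\|\q\|\le1$, and $\|\D_j\|_*=\|\p\|\|\q\|$. If $\theta>\eta$, the grid contains some $\sigma\in[\theta,2\theta]$, and for it
\[
\sigma\|\bu_j\|^2+\|\p\|^2/\sigma\le(\sigma/\theta+\theta/\sigma)\|\D_j\|_*\le\tfrac52\|\D_j\|_* .
\]
If $\theta\le\eta$, the choice $\sigma=\eta$ bounds the same expression by $\eta\|\bu_j\|^2+\|\D_j\|_*$. In both cases \eqref{eq:nodescent} gives
\[
-\G\bullet\D_j\le\tau\big(\tfrac52\|\D_j\|_*+\eta\|\bu_j\|^2+\eta\big).
\]
Now sum over all $j$, using $\sum_j\D_j=\Y-\X$, $\sum_j\|\D_j\|_*=\|\Y-\X\|_*$ and $\sum_j\|\bu_j\|^2=1$. We obtain $-\G\bullet(\Y-\X)\le\tau(\frac52\|\Y-\X\|_*+(l+1)\eta)$, which is the second bound.
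\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Feasibility, monotonicity of $h_t$ and the rank bound follow from Lemma \ref{lem:progress}. Put $N=6000\kappa$ and $g(\eta)=\beta\min\{20\eta,N\eta^2\}$.

Consider a null step with step-size $\eta$ and error $h$. Lemma \ref{lem:cert} with $\Y=\X^*$, together with \eqref{eq:growth}, gives $h\le20\beta\eta$ and
\[
h\le50\beta\eta\sqrt{2h/\alpha}+20(r+1)\beta\eta^2\le\frac h2+\big(2500\kappa+20(r+1)\big)\beta\eta^2 .
\]
By Lemma \ref{lem:kappa}(b), $r+1\le4\kappa$. Hence $h\le g(\eta)$.

Call the iterations that use a given value of $\eta$ a \emph{phase}. Every phase but the first follows a null step with step-size $2\eta$, and in the first phase $h_t\le4\beta\le g(1/2)$. So throughout the phase with step-size $\eta$,
\begin{equation}\label{eq:phase}
h_t\le g(2\eta)=\beta\min\{40\eta,\ 4N\eta^2\}.
\end{equation}
By Lemma \ref{lem:progress}, this phase contains at most $\min\{40/\eta,4N\}$ full steps. It contains at most one null step. The rank starts at one and is always positive, so at any time there have been no more drop steps than full steps. Consequently, if iteration $t$ uses the step-size $\eta=2^{-i}$, then
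\[
t\le3\sum_{j=2}^{i}\min\{40\cdot2^j,\,4N\}\le\min\Big\{\frac{240}{\eta},\ \ 252N+12N\max\Big\{0,\log_2\frac1{N\eta}\Big\}\Big\}.
\]
For the second bound we split the sum according to whether $2^j\le N$.

The first bound and \eqref{eq:phase} give $h_t\le9600\beta/t$. This proves the theorem for $t\le252N$, where the exponential factor is bounded below by a constant. For $t>252N$, the second bound gives $N\eta\le2^{21-t/(12N)}$, and \eqref{eq:phase} yields
\[
h_t\le\frac{4\beta}{N}\,2^{42-t/(6N)}=O\Big(\frac\beta t\,2^{-t/(12N)}\Big),
\]
because $s\,2^{-s/12}$ is bounded for $s=t/N\ge0$. \qed

\subsection{The cost of an iteration}

The analysis used the accuracy of the eigenvectors in only one way: a test must succeed whenever its matrix has an eigenvalue above $20\beta\eta$. Call a test with this property \emph{valid}. The tests become geometrically cheaper as $\sigma$ decreases.

\begin{lemma}\label{lem:cost}
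Let $\Gamma\ge\|\G\|$ be given, and let $\delta\in(0,\frac12)$. All tests of an iteration can be carried out, each being valid with probability at least $1-\delta$, using a total of
\[
O\Big(\big(\sqrt{\Gamma/(\beta\eta)}+\log(1/\eta)\big)\log(d/\delta)\Big)
\]
products of $\G$ with a vector. As long as $h_t>\epsilon$, we have $\beta\eta=\Omega(\max\{\epsilon,\sqrt{\alpha\epsilon}\})$.
\end{lemma}
\begin{proof}
We use the following result of \cite{KW}. For a positive semidefinite $n\times n$ matrix, $O(\gamma^{-1/2}\log(n/\delta))$ Lanczos steps from a random start return, with probability at least $1-\delta$, a Rayleigh quotient of at least $1-\gamma$ times the top eigenvalue. The returned vector does not change when a multiple of $\I$ is added to the matrix.

Suppose $\lambda:=\lambda_{\max}(\bH_\sigma)\ge20\beta\eta$. With $\F=\diag(\I,-\I)$ we have $\bH_\sigma+\F\bH_\sigma\F=-\diag(\mathbf 0,2\sigma\G)$. Hence $\bH_\sigma+(\lambda+2\sigma\Gamma)\I\succeq0$. Apply the result to this shifted matrix with $\gamma=(20+\sigma\Gamma/(\beta\eta))^{-1}$. The returned vector has Rayleigh quotient for $\bH_\sigma$ at least
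\[
(1-2\gamma)\lambda-2\gamma\sigma\Gamma\ge20\beta\eta-2\gamma(20\beta\eta+\sigma\Gamma)=18\beta\eta .
\]
The matrix $\bPi\G\bPi\succeq-\Gamma\I$ is handled in the same way with $\sigma=1$. Summing $\gamma^{-1/2}$ over the grid gives the first claim. The second follows from \eqref{eq:phase}.
\end{proof}

For comparison, the same result bounds the cost of the single $\epsilon$-accurate eigenvector in a CG iteration by $O(\sqrt{\Gamma/\epsilon}\,\log(d/\delta))$ products.

\subsection{Proof of Theorem \ref{thm:old}}

(a) Fix $t$ and condition on the past. For each component, define an affine function on $\mS_d$ by
\[
\psi_i(\W)=\nabla f(\X_t)\bullet(\W-\x_i\x_i^\top)+2\beta\eta_t(1-\x_i^\top\W\x_i),
\]
and let $\psi_i^*$ be its minimum. Then $\psi_i^*\le\psi_i(\x_i\x_i^\top)=0$. If $i$ is drawn, then $\psi_i(\bv_t\bv_t^\top)\le\psi_i^*+\xi_t$. By \eqref{eq:ranktwo}, $\|\bv_t\bv_t^\top-\x_i\x_i^\top\|_*^2=4(1-(\x_i^\top\bv_t)^2)$. Hence \eqref{eq:smooth} and $\eta_t/2\le\tilde\eta_t\le\eta_t$ give
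\[
h_{t+1}\le h_t+\tilde\eta_t\,\psi_i(\bv_t\bv_t^\top)\le h_t+\frac{\eta_t}2\psi_i^*+\eta_t\xi_t .
\]
Take $\Y_i$ from Lemma \ref{lem:given} with $\Y=\X^*$. Using $1-(1-T)^2\le\min\{1,2T\}$, convexity and \eqref{eq:growth},
\[
\sum_ia_i\psi_i^*\le\sum_ia_i\psi_i(\Y_i)\le-h_t+2\beta\eta_t\min\{1,\sqrt{2h_t/\alpha}\}\le-\frac{h_t}{2}+2b_t .
\]
The last step uses $2\beta\eta_t\sqrt{2h_t/\alpha}\le h_t/2+4\beta^2\eta_t^2/\alpha$. Therefore
\[
\Ex[h_{t+1}]\le(1-\eta_t/4)\Ex[h_t]+2\eta_tb_t .
\]
We have $h_1\le4\beta=2b_1$, and $b_{t+1}/b_t\ge(\frac{t+8}{t+9})^2\ge1-\eta_t/9$. Since $15(1-\eta_t/4)+2\eta_t\le15(1-\eta_t/9)$, the claim follows by induction.

(b) Let $\mu=\max\{\alpha,\beta\eta_t/8\}$, so that $\alpha\le\mu\le\beta/4$, and define on $\mS_2$
\[
f(\X)=\frac\mu2(X_{11}-X_{22})^2+\frac\beta2(2X_{12})^2 .
\]
A traceless symmetric $2\times2$ matrix $\E$ satisfies $\|\E\|_*^2=(E_{11}-E_{22})^2+(2E_{12})^2$. So \eqref{eq:smooth} and \eqref{eq:growth} hold with $\X^*=\I/2$. Take $\x_0=\e_2$, and let the oracle break ties in favor of the sampled component. Then $\X_1=\e_1\e_1^\top$, and by induction every component is $\e_1\e_1^\top$ or $\e_2\e_2^\top$.

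Let $z_s$ be the value of $X_{11}-X_{22}$ at iteration $s$, so that $z_1=1$ and $\nabla f(\X_s)=\mu z_s\diag(1,-1)$. The value decreases only if $\e_1$ is drawn and $\mu z_s>\beta\eta_s$. In that case, for $s<t$,
\[
z_{s+1}\ge z_s-2\eta_s>(\beta/\mu-2)\eta_s\ge\beta\eta_t/(2\mu).
\]
Thus $z_t\ge\min\{1,\beta\eta_t/(2\mu)\}$, and $h_t=\mu z_t^2/2\ge\min\{\mu/2,\ \beta^2\eta_t^2/(8\mu)\}\ge b_t/16$. \qed

\section{Two Examples}\label{sec:examples}

In both examples $d\ge r\ge3$ and $\X^*=\frac1r\sum_{i\le r}\e_i\e_i^\top$.

\paragraph{The dependence on $\kappa$ is necessary.}
Consider the standard instance $f(\X)=\beta\|\X-\X^*\|_F^2$ (cf.\ \cite{Jaggi}). By Lemma \ref{lem:kappa}(a), it satisfies our assumptions with smoothness $\beta$ and $\kappa=2r$. If $\X\in\mS_d$ has rank at most $k\le r/2$, then $\|\X\|_F^2\ge1/k$ and $\X\bullet\X^*\le1/r$. Hence
\[
f(\X)\ge\beta\Big(\frac1k-\frac1r\Big)\ge\frac{\beta}{2k}.
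\]
So any method that starts from rank one and raises the rank by $O(1)$ per iteration has error $\Omega(\beta/t)$ during its first $\Omega(\kappa)$ iterations. This matches Theorem \ref{thm:main} in that range, and shows that $\kappa$ in the exponent cannot be replaced by a function of $\kappa$ of smaller order.

\paragraph{Rank and ill-conditioning need not multiply.}
Let $\B=(\e_1\e_2^\top+\e_2\e_1^\top)/\sqrt2$. Write $\X-\X^*=b\B+\E$ with $\E\bullet\B=0$, and define
\[
f(\X)=\frac12\Big(\frac{b^2}{r}+\|\E\|_F^2\Big).
\]
This function has a single flat direction. Its Frobenius constants are $\beta_F=1$ and $\alpha_F=1/r$. Both are attained along rank-two directions at $\X^*$, so restricting the definitions to low-rank matrices does not improve them. The matrix $\E$ is traceless and has at most $r+1$ negative eigenvalues. By \eqref{eq:norms} and the Cauchy--Schwarz inequality,
\[
\|\X-\X^*\|_*^2\le\big(\sqrt2\,|b|+2\sqrt{r+1}\,\|\E\|_F\big)^2\le(6r+4)\cdot2f(\X).
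\]
We may therefore take $\beta=1/2$ and $\alpha=1/(6r+4)$, so that $\kappa=3r+2$. Up to logarithmic factors, the guarantees in Table \ref{tab} amount to $r^3$ eigenvector computations for \cite{G26}, $r^2$ for the block method, and $r$ for Algorithm \ref{alg}. The last is also the number of rank-one terms needed to write down $\X^*$.

\end{document}
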